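# Gradient Spikes in Softmax Attention and the Optimal Trade-off Between Tasks and Prompt Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can learn a nonlinear function from a short prompt once pretraining has found a low-dimensional subspace that all tasks share. Existing guarantees for this stage require $d^{\Theta(Q)}$ data, where $d$ is the input dimension and $Q\ge2$ is the lowest Hermite degree of the tasks. They leave open how the number $M$ of tasks trades against the number $N$ of examples per task. We show that the trade-off is $MN^2\approx d^Q$. The first gradient of one softmax attention head under the autoregressive loss is a finite-rank spike on the shared subspace plus noise. Its leading singular vectors recover the subspace when $MN^2\gg d^Q$ and $M\ge d$, and centering the gradient removes the second condition. For binary labels and $M\gg d$, we locate the spectral transition with its exact constant. Conversely, for binary task families whose average task is zero, low-degree tests fail when $MN^2\ll d^Q$. So do statistical query algorithms if also $N\ll d$.

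## 1 Introduction

A pretrained transformer can fit a new function from a few labeled examples placed in its prompt [GTLV22]. For nonlinear functions of a high-dimensional input, this relies on structure that the tasks have in common. Oko, Song, Suzuki and Wu [OSSW24] introduced a model of this effect. Inputs are Gaussian in $\mathbb R^d$, every task depends on them through the same unknown $r$-dimensional subspace, and the Hermite expansion of each task starts at degree $Q\ge2$. Once the subspace is found, the prompt length needed at test time no longer depends on $d$.

The dependence on $d$ thus moves to pretraining, where its true order has remained unknown. With $M$ tasks and $N$ examples per task, the guarantee of [OSSW24] requires $M\ge d^{Q+1}$ and $MN\ge d^{2Q+1}$, up to logarithms and powers of $r$. The softmax analysis of Nishikawa et al. [NSO+25] takes both $M$ and $N$ to be $d^{\Theta(Q)}$. Neither comes with a lower bound for pretraining. This raises the following question:

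> *How many tasks, and how many examples per task, does an efficient learner need to find the shared subspace?*

A basic example is a family of XOR classification tasks, each rotated at random inside one hidden plane. No task correlates with a linear function of the input. Pooling all the examples is also useless, because after averaging over tasks a label is independent of its input. The plane shows up only in relations between examples of the same prompt. Attention computes such relations, so we also ask:

> *When does the gradient of an attention head develop a spike on the shared subspace?*

Both questions lead to the curve $MN^2=d^Q$.

### 1.1 Our Approach

We study a softmax head whose key–query matrix starts at $\gamma I_d$, with the usual scale $\gamma\asymp d^{-1/2}$. Up to normalization, its gradient averages the matrices $yy'\,e^{\gamma x\cdot x'}xx'^\top$ over pairs of examples from the same prompt. Let $z,z'$ be the coordinates of $x,x'$ in the shared subspace. Then

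$$e^{\gamma x\cdot x'}=e^{\gamma x_\perp\cdot x'_\perp}\sum_{k\ge0}\frac{\gamma^k(z\cdot z')^k}{k!},$$

and the first factor has order one. Averaging against the labels removes every term with $k<Q-1$, including the term $k=0$ that linear attention would give. The term $k=Q-1$ leaves a rank-$r$ spike of size $d^{-(Q-1)/2}$.

There are about $MN^2$ pairs. If they were independent, the noise would have operator norm about $\sqrt{d/(MN^2)}$, and the spike would emerge at $MN^2=d^Q$. The pairs are in fact coupled, both by shared examples and by the softmax normalization. We show that the count is nevertheless correct once $M\ge d$, and that it is correct for smaller $M$ after centering.

### 1.2 Our Contributions

Write $a\gg b$ if $a\ge d^cb$ for some fixed $c>0$.

1. **Recovery from one gradient.** The gradient of the autoregressive loss reveals the subspace when $MN^2\gg d^Q$ and $M\ge d$ (Theorem 2).
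2. **An exact transition.** For binary labels and $M\gg d$, we find the threshold constant, the outlier location and the alignment (Theorem 3).
3. **Few tasks.** A centered gradient attains $MN^2\gg d^Q$ without requiring $M\ge d$ (Theorem 4).
4. **Matching lower bounds.** For binary task families with zero average, low-degree tests fail below this curve, as do statistical query (SQ) algorithms when $N\ll d$ (Theorem 5).

| Method | Loss on | Sufficient condition | Smallest $MN$ |
|---|---|---|---|
| MLP and linear attention [OSSW24] | last position | $M\ge d^{Q+1}$, $MN\ge d^{2Q+1}$ | $d^{2Q+1}$ |
| Softmax (Theorem 2) | last position | $M\gg d$, $MN\gg d^Q$ | $d^{Q}$ |
| Softmax (Theorem 2) | all positions | $MN^2\gg d^Q$, $MN\gg d^{(Q+1)/2}$ | $d^{(Q+1)/2}$ |
| Centered softmax (Theorem 4) | last half | $MN^2\gg d^Q$ | $d^{Q/2}$ |

*Table 1: Pretraining data for finding the subspace, for fixed $r$ and up to arbitrarily small powers of $d$.*

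## 2 Additional Literature Review

**Pretraining for in-context learning.** Task complexity is well studied for linear regression [WZC+24, LLZ+25]. For softmax attention, [CPM+24] shows that population minimizers can adapt to a shared subspace. The closest works are [OSSW24] and [NSO+25], and learning the subspace by one gradient step on a softmax key–query matrix is due to [NSO+25]. Both papers also track the dependence on $r$ and study test-time rates. We fix $r$ and determine the dependence on $d$.

**Multi-task representation learning.** Moment estimators recover the shared subspace of linear tasks [KSS+20, TJJ21], and [KSS+20] does so by pairing examples within a task. One gradient step on a two-layer network is analyzed for families of Boolean tasks in [CHS+24].

**Single-task learning.** For one task, $d^{Q/2}$ samples are the computational benchmark, with $Q$ measured after the best label transformation [DLS22, DPLB24]. Aligning a neuron in one gradient step takes $d^Q$ samples [DKL+24]. Damian, Lee and Bruna [DLB25] attain $d^{Q/2}$ with a U-statistic that contracts the Hermite tensors of two samples along $Q-1$ indices. The term $k=Q-1$ above performs the same contraction. For $M=1$, the exponent in Theorem 4 is theirs.

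**Spikes from higher-order terms.** At scale $d^{-1/2}$, all Hermite components of an inner-product kernel contribute to its spectrum [CS13]. Taylor expansion beyond first order in a low-rank signal is used to extract spikes from nonlinear Wigner matrices in [GKK+23] and from conjugate kernels in [CWKM26]. We use such an expansion in Proposition 7.

## 3 Notations and Preliminaries

**Tasks.** Let $U\in\mathbb R^{d\times r}$ have orthonormal columns. A task $\tau$ is a conditional law of a label $y\in\mathbb R$ given $z\in\mathbb R^r$, with regression function $f_\tau(z)=\mathbb E[y\mid z,\tau]$. Each of $M$ independent prompts draws a task $\tau_t\sim\nu$. It then draws $N$ independent examples, with $x_{t,i}\sim\mathcal N(0,I_d)$ and $y_{t,i}\sim\tau_t(\cdot\mid U^\top x_{t,i})$.

We fix $r$, $\nu$ and $Q\ge2$, and let $d\to\infty$ with $M,N$ bounded by a power of $d$. For $z\sim\mathcal N(0,I_r)$, define

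$$T_\tau=\mathbb E[f_\tau(z)z^{\otimes Q}],\qquad (C_\tau)_{ab}=\frac1{(Q-1)!}\sum_{J\in[r]^{Q-1}}(T_\tau)_{aJ}(T_\tau)_{bJ},\qquad C=\mathbb E_\tau C_\tau .$$

**Assumption 1.** Every moment of $y$ is bounded uniformly in $\tau$. Every $f_\tau$ is orthogonal to the polynomials of degree less than $Q$ under $\mathcal N(0,I_r)$. The matrix $C$ is positive definite.

This covers polynomial single-index tasks with a uniformly random direction in the subspace, as in [OSSW24]. It also covers the *parity family*

$$y=\prod_{a=1}^Q\operatorname{sign}(u_a\cdot z),\qquad (u_1,\dots,u_Q)\text{ a uniformly random orthonormal frame in }\mathbb R^r.$$

For this family $C=\frac Qr(2/\pi)^QI_r$ and $\mathbb E_\tau f_\tau=0$. XOR is the case $Q=r=2$.

**Attention head.** For a context of length $n$ and $\theta\in\mathbb R^d$, put

$$Y_{t,n}(\theta)=\frac{\sum_{j\le n}y_{t,j}\,e^{\theta\cdot x_{t,j}}}{\sum_{j\le n}e^{\theta\cdot x_{t,j}}}.$$

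A causal head with key–query matrix $\Gamma$ and value weight $v_0$ predicts $y_{t,n+1}$ by $v_0Y_{t,n}(\Gamma^\top x_{t,n+1})$. Its loss on the last $L$ positions is

$$\mathcal L(\Gamma)=\frac1{2ML}\sum_{t\le M}\sum_{n\in\mathcal I}\big(y_{t,n+1}-v_0Y_{t,n}(\Gamma^\top x_{t,n+1})\big)^2,\qquad \mathcal I=\{N-L,\dots,N-1\}.$$

Here $1\le L\le N-1$, and $L=N-1$ gives the autoregressive loss.

**First gradient.** Fix $\beta>0$ and set

$$\gamma=\beta/\sqrt d,\qquad s=\gamma^{Q-1},\qquad g_{t,n}(q)=(\nabla Y_{t,n})(\gamma q).$$

We start at $\Gamma=\gamma I_d$ with a small value weight. As $v_0\to0$, the matrix $-v_0^{-1}\nabla\mathcal L(\gamma I_d)$ tends to

$$G=\frac1{ML}\sum_{t\le M}\sum_{n\in\mathcal I}y_{t,n+1}\,x_{t,n+1}\,g_{t,n}(x_{t,n+1})^\top. \tag{3.1}$$

One step whose weight decay cancels the initialization, as in [DLS22], makes $\Gamma$ proportional to this gradient. Let $\widehat U$ hold the top $r$ right singular vectors of $G$.

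**Moment notation.** We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. For deterministic $a>0$, write $X\lesssim a$ if for every $p$ we have $(\mathbb E|X|^p)^{1/p}\le K_pa$ for all large $d$. Write $X\prec a$ if $X\lesssim d^\epsilon a$ for every $\epsilon>0$. These bounds are uniform over tasks and indices.

## 4 Main Results

### 4.1 Recovery from the First Gradient

**Theorem 2.** Under Assumption 1, the following hold.

**(i) (Spike plus noise.)** There are i.i.d. $r\times r$ matrices $S_t$ with $\|S_t-C_{\tau_t}\|\lesssim N^{-1/2}+d^{-1/2}$ whose average $S$ satisfies

$$\big\|G/s-USU^\top\big\|\prec\sqrt{\frac{d^Q}{MNL}}+\sqrt{\frac{d^{Q+1}}{M^2NL}}+\sqrt{\frac d{ML}}+\frac1d. \tag{4.1}$$

**(ii) (Recovery.)** There is a constant $N_0$ with the following property. If $N\ge N_0$, $M\to\infty$ and

$$MNL\gg d^Q,\qquad M^2NL\gg d^{Q+1},\qquad ML\gg d,$$

then $\|\widehat U\widehat U^\top-UU^\top\|\to0$ in probability.

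For the autoregressive loss with $M\ge d$, the three conditions reduce to $MN^2\gg d^Q$. Prompts of constant length are allowed. At $Q=2$, about $d^{3/2}$ examples suffice in total, compared with $d^5$ in [OSSW24].

**Remark.** For $v_0>0$, the rescaled gradient differs from $G$ by a matrix of norm $\prec v_0d$, because $|Y_{t,n}|\prec1$ and $|x|,|g_{t,n}|\prec\sqrt d$. Our results for $G$ therefore hold for the actual gradient whenever $v_0\le d^{-Q-1}$.

### 4.2 The Exact Transition with Many Tasks

For binary labels, the spike emerges through a transition of Baik–Ben Arous–Péché type [BBP05]. Define

$$h=\sum_{n\in\mathcal I}\frac1n,\qquad \alpha=\frac{e^{\beta^2}h}{ML^2},\qquad \ell(\vartheta)=\begin{cases}2,&\vartheta\le1,\\ \vartheta+1/\vartheta,&\vartheta>1.\end{cases}$$

**Theorem 3.** Under Assumption 1, suppose that $y\in\{\pm1\}$, $M\gg d$, $N\to\infty$, and

$$\frac{\|C\|^2s^2}{d\alpha}=\|C\|^2\,\beta^{2Q-2}e^{-\beta^2}\,\frac{ML^2}{h\,d^Q}\longrightarrow\vartheta^2,\qquad\vartheta\in(0,\infty).$$

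Then the following limits hold in probability.

**(i) (Outlier.)** $\|G\|/\sqrt{d\alpha}\to\ell(\vartheta)$.

**(ii) (Alignment.)** The leading left and right singular vectors of $G$ satisfy $\hat u^\top UU^\top\hat v\to\max(0,1-\vartheta^{-2})$.

**Remark.** The factor $\beta^{2Q-2}e^{-\beta^2}$ is largest at $\beta=\sqrt{Q-1}$, so this initial scale minimizes the threshold. For XOR with $\beta=1$ and the autoregressive loss, the threshold is $MN^2=(e\pi^4/16)\,d^2\log N$.

### 4.3 The Few-Task Case

The second term of (4.1) dominates the first when $M<d$. It comes from the part of $g_{t,n}(q)$ that does not depend on the query $q$. Let $G^\circ$ be (3.1) with $g_{t,n}$ replaced by $g_{t,n}-\bar g_{t,n}$, where

$$\bar g_{t,n}=\mathbb E_{q\sim\mathcal N(0,I_d)}\,g_{t,n}(q).$$

Computing $\bar g_{t,n}$ needs no further data. Averaging over simulated queries gives any inverse-polynomial accuracy in polynomial time.

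**Theorem 4.** Under Assumption 1, let $L=\lfloor N/2\rfloor$ and $MN\ge d$.

**(i) (Spike plus noise.)** With $S$ as in Theorem 2,

$$\big\|G^\circ/s-USU^\top\big\|\prec\sqrt{\frac{d^Q}{MN^2}}+\sqrt{\frac d{MN}}+\frac1d .$$

**(ii) (Recovery.)** Let $N\ge N_0$ and $MN^2\gg d^Q$. Suppose that $M\to\infty$, or that the $C_\tau$ are uniformly positive definite. Then the top $r$ right singular vectors of $G^\circ$ satisfy $\|\widehat U\widehat U^\top-UU^\top\|\to0$ in probability.

### 4.4 Lower Bounds

Let $\mathbb P_1$ be the law of the $M$ prompts when $U$ is uniformly random. Under $\mathbb P_0$, the inputs are Gaussian and the labels are independent uniform signs.

A statistic has *label degree* $D$ if it is a polynomial of degree $D$ in the labels. Its coefficients may be arbitrary functions of the inputs. This class contains all polynomials of degree $D$ in the data, and the entries of $G$ and $G^\circ$ have label degree two.

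An SQ algorithm [Kea98] adaptively submits $[-1,1]$-valued functions of a whole prompt. It receives their expectations with error at most $M^{-1/2}$, the sampling accuracy of $M$ prompts. This models training any architecture with bounded gradients that are known to that accuracy.

**Theorem 5.** Under Assumption 1, suppose that $y\in\{\pm1\}$, $\mathbb E_\tau f_\tau=0$, and $MN^2\le d^{Q-c}$ for a fixed $c>0$. Put $D=d^{c/(2Q)}$.

**(i) (Low-degree tests.)** Uniformly over $\psi\in L^2(\mathbb P_0)$ of label degree at most $D$,

$$|\mathbb E_1\psi-\mathbb E_0\psi|\le o(1)\sqrt{\operatorname{Var}_0\psi}.$$

**(ii) (Statistical queries.)** Suppose also that $N\le d^{1-c}$. There is a valid oracle against which every algorithm making at most $e^D$ queries outputs an orthonormal $r$-frame with $\|\widehat U^\top U\|\to0$ in probability.

Theorems 4 and 5 meet at $MN^2=d^Q$ for every such task family, including parities.

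**Remark.** Part (i) concerns testing, and recovery yields a test. Given $\widehat U$, average $y_1y_2\langle \mathrm{He}_Q(\widehat U^\top x_1),\mathrm{He}_Q(\widehat U^\top x_2)\rangle$ over $\lceil\log d\rceil$ further prompts, where $\mathrm{He}_Q$ is the Hermite tensor. Each term has bounded variance. Its mean is zero under $\mathbb P_0$, and tends to $\mathbb E|T_\tau|^2>0$ under $\mathbb P_1$ if $\widehat U$ is consistent.

**Remark.** These bounds apply to restricted classes of algorithms and are the customary evidence of hardness [KWB19]. We make no optimality claim for real labels, where a label transformation can lower $Q$ [DPLB24]. Theorems 2 and 4 apply to any transformed labels that satisfy Assumption 1.

### 4.5 Prediction in Context

Draw a fresh task $\tau$, a context of $n$ examples, and a query $q\sim\mathcal N(0,I_d)$. Let $\hat y$ denote the softmax-weighted average of the context labels.

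**Corollary 6.** Fix $\epsilon>0$.

**(i) (General tasks.)** Under the conditions of Theorem 2(ii) or 4(ii), use the scores $-|\widehat U^\top(q-x_j)|^2/(2\omega^2)$. For some $n$ and $\omega$ independent of $d$,

$$\limsup_{d\to\infty}\mathbb P\big(|\hat y-f_\tau(U^\top q)|>\epsilon\big)\le\epsilon .$$

**(ii) (Parities.)** For the parity family, assume the conditions of Theorem 2(ii) and $N\to\infty$. Use the scores $q^\top\Gamma_1x_j$, where $\Gamma_1$ is the best rank-$r$ approximation of $G/s$. For some $n$ independent of $d$, the classifier $\operatorname{sign}\hat y$ has error at most $\epsilon+o(1)$.

Part (i) changes the head to distance-based scores. Part (ii) uses the original head after one gradient step and a rank projection.

## 5 Proof Strategy for Main Results

Order the summands of (3.1) by $t$ and then by $n$. Before step $(t,n)$, reveal all tasks, all earlier prompts, and the first $n$ examples of prompt $t$. The causal mask makes the next query independent of this information. The conditional mean of the summand is therefore

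$$H_{t,n}=\mathbb E_q\big[f_{\tau_t}(U^\top q)\,q\,g_{t,n}(q)^\top\big].$$

Subtracting it leaves a martingale difference $\xi_{t,n}$. Averaging over $(t,n)$ gives

$$G=\underbrace{\overline H}_{\text{spike}}+\underbrace{\Xi}_{\text{martingale noise}} .$$

Since $\mathbb E[yx\mid\tau]=0$, centering does not change the conditional means. Hence $G^\circ=\overline H+\Xi^\circ$ for another average $\Xi^\circ$ of martingale differences.

**Proposition 7 (Spike).** There are $S_t$ as in Theorem 2(i) such that

$$\|\overline H/s-USU^\top\|\prec\sqrt{d/(MN)}+1/d.$$

**Proposition 8 (Noise).** We have

$$\|\Xi\|\prec\sqrt{\frac d{MNL}}+\frac d{M\sqrt{NL}}+s\sqrt{\frac d{ML}} .$$

If $L=\lfloor N/2\rfloor$ and $MN\ge d$, then $\|\Xi^\circ\|\prec\sqrt{d/(MN^2)}+s\sqrt{d/(MN)}$.

The point of Proposition 7 is that its error is relative to $s$. The sampling error of a softmax average has order $N^{-1/2}$, which can be far larger than $s$. However, this error is a smooth function of the query, so the query's label cancels its low-order Taylor terms too. It then carries the same factor $s$ as the signal. This is why short prompts suffice.

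Appendix B proves both propositions and Theorems 2 and 4. Appendix C proves Theorem 3 by comparing $\Xi$ with a Gaussian matrix. Appendices D and E prove Theorem 5 and Corollary 6.

## 6 Conclusion

The data needed to find a subspace shared by nonlinear tasks is measured by $MN^2$, the order of the number of pairs of examples within prompts. One softmax gradient reaches the threshold $d^Q$ when $M\ge d$, and its centered version reaches it with fewer tasks. We have not shown that centering is necessary. Other open directions are growing $r$, and task families whose directions first appear at different Hermite degrees.

## Appendix A Preliminaries

In Appendices A–C we rotate coordinates so that $U$ consists of the first $r$ basis vectors, and we write $q=(z,q_\perp)$. The letter $K$ denotes constants. All deterministic scales lie between $d^{-K}$ and $d^K$.

The relations $\lesssim$ and $\prec$ pass through sums, products and conditional expectations, by the inequalities of Minkowski, Hölder and Jensen. The relation $\prec$ also passes to maxima of polynomially many variables. By the Marcinkiewicz–Zygmund inequality, an average of $m$ independent centered scalars, each $\lesssim a$, is $\lesssim a/\sqrt m$.

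### A.1 Matrix Concentration

**Lemma 9.** All matrices below are $d\times d$, and $m\le d^K$.

(i) Let $\xi_1,\dots,\xi_m$ be martingale differences with $\|\xi_k\|\prec R$. Suppose that $V_1=\sum_k\mathbb E_{k-1}\xi_k\xi_k^\top$ and $V_2=\sum_k\mathbb E_{k-1}\xi_k^\top\xi_k$ have norms $\prec V$. Then $\|\sum_k\xi_k\|\prec\sqrt V+R$.

(ii) Let $0\le w\prec a$, and let $P\succeq0$ satisfy $\|P\|\prec d^K$. For every $\sigma$-field $\mathcal F$ and $\epsilon>0$,

$$\mathbb E[wP\mid\mathcal F]\preceq d^\epsilon a\,\mathbb E[P\mid\mathcal F]+\zeta I_d,$$

where $\zeta\lesssim d^{-K'}$ for every $K'$.

(iii) Let $P_1,\dots,P_m\succeq0$ be independent, with $\|P_k\|\prec R$ and $\|\mathbb EP_k\|\le b$. Then $\|\sum_kP_k\|\prec mb+R$.

**Proof.** Put $[X]_p=(\mathbb E\operatorname{tr}(X^\top X)^{p/2})^{1/p}$. For $p\ge2$, the noncommutative Burkholder inequality [JX03] states that

$$\Big[\sum_k\xi_k\Big]_p\le K_p\Big([V_1^{1/2}]_p+[V_2^{1/2}]_p+\Big(\sum_k[\xi_k]_p^p\Big)^{1/p}\Big).$$

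The right side is at most $K_{p,\epsilon}\,d^\epsilon(dm)^{1/p}(\sqrt V+R)$. Taking $p$ large proves (i).

For (ii), take $\zeta=\mathbb E[w\|P\|\mathbf 1\{w>d^\epsilon a\}\mid\mathcal F]$ and use the inequalities of Markov and Hölder.

For (iii), we have $P_k^2\preceq\|P_k\|P_k$, so (ii) gives $\|\mathbb EP_k^2\|\prec Rb$. Apply (i) to $P_k-\mathbb EP_k$ and use $\sqrt{mRb}\le mb+R$. ∎

### A.2 Derivatives of a Softmax Average

Fix a task and a context of length $n$, and drop their indices. Define

$$\varphi(\theta,x)=e^{\theta\cdot x-|\theta|^2/2},\qquad F(\theta)=\mathbb E[y\,\varphi(\theta,x)]=\mathbb E_{z'\sim\mathcal N(0,I_r)}f(U^\top\theta+z').$$

The function $F$ depends only on the first $r$ coordinates. Its derivatives at zero are the Hermite coefficients of $f$. Hence $\nabla^kF(0)=0$ for $k<Q$, and $\nabla^QF(0)=T$.

**Lemma 10.** Let $q\sim\mathcal N(0,I_d)$ be independent of the context, and put $\theta_\lambda=\gamma(\lambda z,q_\perp)$. The following hold uniformly in $\lambda\in[0,1]$.

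(i) For fixed $k$ and deterministic unit vectors $u_1,\dots,u_k$, we have $\partial_{u_1}\cdots\partial_{u_k}(Y-F)(\theta_\lambda)\lesssim n^{-1/2}$.

(ii) $\|\nabla^2(Y-F)(\theta_\lambda)\|\prec\sqrt{d/n}+d/n$.

(iii) $|\nabla^kF(\theta_\lambda)|\lesssim\gamma^{Q-k}$ for $k\le Q$, and $|\nabla^QF(\theta_\lambda)-T|\lesssim\gamma$.

**Proof.** A directional derivative of $\varphi$ in $\theta$ equals $\varphi$ times a polynomial, with bounded coefficients, in the variables $u_i\cdot(x-\theta)$. For fixed $\theta$, these derivatives and $1/\varphi$ therefore have $L^p$ norms at most $Ke^{K|\theta|^2}$, where $K$ depends on $p$ and the order. The derivatives of $F$ obey the same bound by Cauchy–Schwarz.

Since $|\theta_\lambda|^2\le\beta^2|q|^2/d$, we have $e^{K|\theta_\lambda|^2}\lesssim1$ for every fixed $K$. Also $|U^\top\theta_\lambda|\lesssim\gamma$. Taylor's theorem at zero now proves (iii).

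Write $\varphi_j=\varphi(\theta,x_j)$ and

$$A=\frac1n\sum_jy_j\varphi_j,\qquad B=\frac1n\sum_j\varphi_j,\qquad W=A-FB,\qquad\text{so that}\quad Y-F=\frac WB. \tag{A.1}$$

For fixed $\theta$, the functions $W$ and $B-1$ and all their derivatives are averages of i.i.d. centered variables. At $\theta_\lambda$, each of their directional derivatives, including that of order zero, is thus $\lesssim n^{-1/2}$. By convexity, $1/B\le n^{-1}\sum_j1/\varphi_j\lesssim1$. Every term in a derivative of $W/B$ contains $W$ or a derivative of $W$. This proves (i).

Summing over coordinates gives $|\nabla W|,|\nabla B|\lesssim\sqrt{d/n}$. Given $\theta$, each of $\nabla^2B$ and $\nabla^2(A-F)$ is a centered average of independent matrices

$$w_j\big((x_j-\theta)(x_j-\theta)^\top-I_d\big),\qquad w_j\in\{\varphi_j,\,y_j\varphi_j\}.$$

Such a matrix has norm $\lesssim d$. Its square is at most $2w_j^2\big(|x_j-\theta|^2(x_j-\theta)(x_j-\theta)^\top+I_d\big)$, whose conditional mean has norm $\prec d$ by Lemma 9(ii). Lemma 9(i) bounds both averages by $\prec\sqrt{d/n}+d/n$. Part (ii) follows from the identities

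$$\nabla^2W=\nabla^2(A-F)-F\nabla^2B-\nabla F\nabla B^\top-\nabla B\nabla F^\top-(B-1)\nabla^2F,$$

$$\nabla^2\frac WB=\frac{\nabla^2W}B-\frac{\nabla W\nabla B^\top+\nabla B\nabla W^\top+W\nabla^2B}{B^2}+\frac{2W\,\nabla B\nabla B^\top}{B^3}.\qquad∎$$

Taking $\lambda=1$ gives, for every deterministic unit vector $u$,

$$(u\cdot g(q))^2\lesssim\frac1n+s^2,\qquad |g(q)|^2\lesssim\frac dn+s^2. \tag{A.2}$$

The average of a decreasing function over $\mathcal I$ is at most its average over $\{1,\dots,N-1\}$. Consequently,

$$\frac1L\sum_{n\in\mathcal I}n^{-1/2}\le\frac3{\sqrt N},\qquad \frac1L\sum_{n\in\mathcal I}\frac1n\prec\frac1N. \tag{A.3}$$

## Appendix B Proof for the Recovery Results

### B.1 Proof of Proposition 7

Fix $(t,n)$. The entries of $H=H_{t,n}$ are $H_{ab}=\mathbb E_q[f(z)\,q_a\,\partial_bY(\gamma q)]$. For a fixed context, every derivative of $Y$ is bounded, which justifies the calculations below. For a list $J$ of indices, let $z_J$ and $\partial_J$ be the corresponding monomial and derivative.

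**Rows $a\le r$.** Expand $\lambda\mapsto\partial_bY(\theta_\lambda)$ at $\lambda=0$. For fixed $q_\perp$, the term of order $j$ is a polynomial of degree $j$ in $z$. Since $f(z)z_a$ is orthogonal to polynomials of degree at most $Q-2$, only the remainder of order $Q-1$ survives:

$$H_{ab}=s\int_0^1\frac{(1-\lambda)^{Q-2}}{(Q-2)!}\sum_{J\in[r]^{Q-1}}\mathbb E_q\big[f(z)\,z_az_J\,\partial_J\partial_bY(\theta_\lambda)\big]\,d\lambda .$$

We have $\mathbb E[f(z)z_az_J]=T_{aJ}$, and the weight integrates to $1/(Q-1)!$. Also $\partial_bF=0$ for $b>r$. Lemma 10(i) and (iii) therefore give

$$H_{ab}/s-(C_\tau)_{ab}\lesssim n^{-1/2}+d^{-1/2}\quad(b\le r),\qquad H_{ab}/s\lesssim n^{-1/2}\quad(b>r). \tag{B.1}$$

**Rows $a>r$.** Gaussian integration by parts in $q_a$ gives $H_{ab}=\gamma\,\mathbb E_q[f(z)\,\partial_a\partial_bY(\gamma q)]$. Now $f$ cancels all Taylor terms of order less than $Q$, so

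$$H_{ab}=\gamma^{Q+1}\int_0^1\frac{(1-\lambda)^{Q-1}}{(Q-1)!}\sum_{J\in[r]^Q}\mathbb E_q\big[f(z)\,z_J\,\partial_J\partial_a\partial_bY(\theta_\lambda)\big]\,d\lambda .$$

Since $\partial_aF=0$, Lemma 10(i) gives

$$H_{ab}/s\lesssim\frac1{d\sqrt n}\qquad\text{for every }b. \tag{B.2}$$

**Averaging over prompts.** Let $S_t$ be the upper left $r\times r$ block of $(sL)^{-1}\sum_nH_{t,n}$. These matrices are i.i.d., and (B.1) and (A.3) give the stated bound on $S_t-C_{\tau_t}$.

Flip the sign of one coordinate beyond the first $r$ in all inputs of a prompt. This preserves the law of the prompt and conjugates $H_{t,n}$ by the reflection. Hence $\mathbb EH_{ab}=0$ whenever $a\ne b$ and $\max(a,b)>r$. For fixed $n$, averaging such an entry over $t$ gains a factor $M^{-1/2}$.

At most $rd$ of these entries fall under (B.1), and at most $d^2$ under (B.2). After averaging over $t$ and dividing by $s$, their total Frobenius norm is thus $\lesssim\sqrt{d/(Mn)}$. The remaining entries, those with $a=b>r$, form a diagonal matrix of norm $\prec1/d$. Averaging over $n$ with (A.3) completes the proof. ∎

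### B.2 Proof of Proposition 8

Let $\mathbb E'$ denote conditional expectation just before step $(t,n)$, and put $P_{t,n}=\mathbb E_q[g_{t,n}(q)g_{t,n}(q)^\top]$. We have

$$\mathbb E'\xi_{t,n}\xi_{t,n}^\top\preceq\mathbb E'\big[y^2|g|^2\,xx^\top\big],\qquad \mathbb E'\xi_{t,n}^\top\xi_{t,n}\preceq\mathbb E'\big[y^2|x|^2\,gg^\top\big].$$

By (A.2) and Lemma 9(ii), the first matrix has norm $\prec d/n+s^2$. The second is at most $d^{1+\epsilon}P_{t,n}+\zeta I_d$.

For fixed $n$, the matrices $P_{t,n}$ are independent over $t$. By (A.2), they satisfy $\|P_{t,n}\|\lesssim d/n+s^2$ and $\|\mathbb EP_{t,n}\|\lesssim1/n+s^2$. Lemma 9(iii) yields

$$\Big\|\sum_tP_{t,n}\Big\|\prec\frac{M+d}n+Ms^2 .$$

Summing over $n$ and using (A.3), we may apply Lemma 9(i) with

$$V=dL\Big(\frac{M+d}N+Ms^2\Big),\qquad R^2=\frac{d^2}{N-L}+ds^2 .$$

Since $L(N-L)\ge N/2$, we have $R^2\le2V$. Thus $\|\Xi\|\prec\sqrt V/(ML)$, which is the first claim.

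For $\Xi^\circ$, every $n\in\mathcal I$ is at least $N/2$, and $g-\bar g$ still satisfies (A.2). The matrix $P_{t,n}$ is replaced by $P^\circ_{t,n}=\operatorname{Cov}_q\,g_{t,n}(q)\preceq P_{t,n}$. The Gaussian Poincaré inequality, applied to each $u\cdot g(q)$, gives

$$P^\circ_{t,n}\preceq\gamma^2\,\mathbb E_q\big[(\nabla^2Y_{t,n}(\gamma q))^2\big].$$

By Lemma 10(ii) and (iii), $\|P^\circ_{t,n}\|\prec s^2+1/N+d/N^2$. Since $d/N^2\le M/N$, Lemma 9(iii) now gives $\|\sum_tP^\circ_{t,n}\|\prec M(1/N+s^2)$. We may therefore take

$$V=dML\Big(\frac1N+s^2\Big),\qquad R^2=\frac{d^2}N+ds^2\le KV .$$

Lemma 9(i) proves the second claim. ∎

### B.3 Proof of Theorems 2 and 4

Both parts (i) follow by adding Propositions 7 and 8 and using $s^{-2}\asymp d^{Q-1}$.

Under the conditions of either part (ii), the error in part (i) tends to zero in probability. For Theorem 4 this uses $(MN)^2\ge MN^2\gg d^2$.

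If $M\to\infty$, then $S-\mathbb ES_1\to0$ in probability, because the $S_t$ have bounded second moments. Moreover, $\|\mathbb ES_1-C\|\le K(N^{-1/2}+d^{-1/2})$. Choose $N_0$ so that $KN_0^{-1/2}\le\lambda_{\min}(C)/2$. The smallest singular value of $S$ is then bounded away from zero with probability tending to one.

In Theorem 4, along any subsequence on which $M$ is bounded we have $N\to\infty$. Then $S-M^{-1}\sum_tC_{\tau_t}\to0$, and uniform positive definiteness gives the same conclusion. Wedin's perturbation theorem for singular subspaces finishes both proofs. ∎

## Appendix C Proof for the Exact Transition

We prove Theorem 3. Since $L/N\le h\prec L/N$, we have $1/(MNL)\le\alpha\prec1/(MNL)$. By hypothesis $s^2\asymp d\alpha$, so $Ns^2\prec d/(ML)$ and hence $Ns^2\to0$. Proposition 7 gives

$$\overline H/\sqrt{d\alpha}=\frac{\vartheta}{\|C\|}\,UCU^\top+o_{\mathbb P}(1) \tag{C.1}$$

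in operator norm. It remains to study $\Xi$.

### C.1 Covariance of the Noise

In this subsection, $O(\cdot)$ is meant in the sense of $\lesssim$. At $\theta=\gamma q$, (A.1) and the proof of Lemma 10 give

$$g_b=\partial_bW+O(s+1/n),\qquad \partial_bW=O(n^{-1/2}).$$

Given $q$ and $\tau$, the variable $\partial_bW$ averages $n$ independent centered copies of

$$\partial_b\big[(y-F)\varphi\big]=y\,\varphi\,(x-\theta)_b+O(\gamma).$$

Since $y^2=1$, a Gaussian integral gives

$$\mathbb E_{x,y}\big[y^2\varphi^2(x-\theta)_b(x-\theta)_{b'}\big]=e^{|\theta|^2}(\delta_{bb'}+\theta_b\theta_{b'})=e^{\beta^2}\delta_{bb'}+O(d^{-1/2}).$$

Multiply by $q_aq_{a'}$ and average over $q$. The entries of $H$ are $O(s)$, so

$$n\,\mathbb E[\xi_{ab}\xi_{a'b'}]=e^{\beta^2}\delta_{aa'}\delta_{bb'}+O\big(n^{-1/2}+d^{-1/2}+s\sqrt N\big).$$

Distinct martingale differences are uncorrelated. Also $h^{-1}\sum_{n\in\mathcal I}n^{-3/2}\to0$: this ratio is at most $N^{-1/4}$ if $N-L\ge\sqrt N$, and at most $6/\log N$ otherwise. Hence, uniformly in the indices,

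$$\mathbb E[\Xi_{ab}\Xi_{a'b'}]=\alpha\big(\delta_{aa'}\delta_{bb'}+o(1)\big). \tag{C.2}$$

### C.2 The Gaussian Model

Let $Z$ be a centered Gaussian matrix with the covariance of $\Xi/\sqrt\alpha$. This covariance is invariant under conjugation by signed permutations of the last $d-r$ coordinates. Sign changes show that the following groups of entries are uncorrelated, and hence independent:

1. the pair $(Z_{ab},Z_{ba})$, for each $r<a<b$;
2. the $2r$ entries $(Z_{ab},Z_{ba})_{a\le r}$, for each $b>r$;
3. the diagonal together with the upper left $r\times r$ block.

By permutation invariance and (C.2), all groups of the first type have a common covariance $I_2+o(1)$, which is symmetric under exchanging the two entries. All groups of the second type have a common covariance $I_{2r}+o(1)$.

Generate these groups by applying the square roots of their covariances to the corresponding entries of a matrix $Z_0$ of i.i.d. standard Gaussians. On entries of the first type, $Z-Z_0$ equals $\epsilon_1Z_0+\epsilon_2Z_0^\top$ with $\epsilon_1,\epsilon_2\to0$. On the second type, it has Frobenius norm $o_{\mathbb P}(\sqrt d)$. On the third, it has operator norm $O_{\mathbb P}(\sqrt{\log d})$. Therefore

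$$\|Z-Z_0\|=o_{\mathbb P}(\sqrt d). \tag{C.3}$$

### C.3 Universality and Proof of Theorem 3

We use the spectrum universality theorem of [BvH24]. Let $X=X_0+\sum_tX_t$ be an $m\times m$ self-adjoint matrix, where $X_0$ is deterministic and the $X_t$ are independent and centered with $\|X_t\|\le R$. Put

$$\sigma^2=\|\mathbb E(X-X_0)^2\|,\qquad \sigma_*^2=\sup_{|u|=|v|=1}\mathbb E|\langle u,(X-X_0)v\rangle|^2 .$$

Let $X'$ be a Gaussian matrix with the same mean and covariance. For every $\eta>0$, with probability at least $1-me^{-\eta}$, the Hausdorff distance between the spectra of $X$ and $X'$ is at most

$$K\big(\sigma_*\eta^{1/2}+R^{1/3}\sigma^{2/3}\eta^{2/3}+R\eta\big).$$

Apply this to the self-adjoint dilation of $A_\delta+\Xi/\sqrt{d\alpha}$, where $A_\delta=U(\vartheta C/\|C\|+\delta I_r)U^\top$. The independent summands are the contributions of the individual prompts. By (A.2) and $Ns^2\to0$, we have $\mathbb E(u^\top\Xi v)^2\le K\alpha$ for unit vectors $u,v$. Thus $\sigma_*^2\le K/d$ and $\sigma^2\le2d\sigma_*^2\le K$.

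Proposition 8, applied to a single prompt, shows that each summand has norm

$$\prec\frac{d/\sqrt{NL}}{M\sqrt{d\alpha}}\le\sqrt{d/M}\le d^{-c/2}$$

for some $c>0$. Set a summand to zero if its norm exceeds $d^{-c/4}$, and then recenter it. The probability of any truncation, and the changes in mean and covariance, are smaller than every inverse power of $d$. Truncation preserves the symmetries used in Appendix C.2, so (C.3) also holds for the truncated model. Taking $\eta=2\log(2d)$ gives

$$\big\|A_\delta+\Xi/\sqrt{d\alpha}\big\|=\big\|A_\delta+Z_0/\sqrt d\big\|+o_{\mathbb P}(1).$$

For a deterministic matrix of fixed rank with fixed singular values, [BGN12] gives $\|A_\delta+Z_0/\sqrt d\|\to\ell(\|A_\delta\|)$. For small $|\delta|$ we have $\|A_\delta\|=\vartheta+\delta$. Together with (C.1), this yields

$$\phi_d(\delta):=\big\|G/\sqrt{d\alpha}+\delta UU^\top\big\|\xrightarrow{\ \mathbb P\ }\ell(\vartheta+\delta).$$

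The case $\delta=0$ is part (i).

For part (ii), we use the standard device of differentiating the norm. For $\delta$ of either sign, $\phi_d(\delta)\ge\phi_d(0)+\delta\,\hat u^\top UU^\top\hat v$. Hence, for $\delta>0$,

$$\frac{\phi_d(0)-\phi_d(-\delta)}\delta\le\hat u^\top UU^\top\hat v\le\frac{\phi_d(\delta)-\phi_d(0)}\delta .$$

Let $d\to\infty$ and then $\delta\to0$. The function $\ell$ is differentiable with $\ell'(\vartheta)=\max(0,1-\vartheta^{-2})$, which proves (ii). ∎

## Appendix D Proof for the Lower Bounds

We prove Theorem 5. Counting degree by samples, and bounding queries through moments of the likelihood ratio, follow [BBH+21]. Given $U$, the likelihood ratio of one prompt with respect to the null law is

$$\Lambda_U=\mathbb E_\tau\prod_{i\le N}\big(1+y_if_\tau(U^\top x_i)\big).$$

Let $U'$ and $\tau'$ be independent copies of $U$ and $\tau$. Put

$$\rho=\|U^\top U'\|,\qquad\kappa=\mathbb E_x\big[f_\tau(U^\top x)f_{\tau'}(U'^\top x)\big].$$

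The Hermite components of degree $k$ contribute to $\kappa$ at most $\rho^k$ times the product of their norms. Since $|f_\tau|\le1$ and $\mathbb E_\tau f_\tau=0$,

$$|\kappa|\le\rho^Q,\qquad\mathbb E_{\tau,\tau'}\,\kappa=0. \tag{D.1}$$

Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector, so its $L^k$ norm is at most $\sqrt{k/d}$ for $k\ge2$. Bounding $\rho$ by the Frobenius norm gives

$$\mathbb E\rho^k\le(r^2k/d)^{k/2}\qquad(k\ge2). \tag{D.2}$$

### D.1 Low-Degree Tests

Expand $d\mathbb P_1/d\mathbb P_0=\sum_{\mathcal A}c_{\mathcal A}\prod_{(t,i)\in\mathcal A}y_{t,i}$ over subsets $\mathcal A\subseteq[M]\times[N]$. The coefficients depend only on the inputs, $c_\emptyset=1$, and the terms are orthogonal under $\mathbb P_0$. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le|\mathcal A|\le D}\mathbb E_0c_{\mathcal A}^2\to0$.

If $\mathcal A$ contains $m_t$ positions of prompt $t$, then

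$$\mathbb E_0c_{\mathcal A}^2=\mathbb E_{U,U'}\prod_t\mathbb E_{\tau,\tau'}\kappa^{m_t}.$$

By (D.1), this vanishes if some $m_t=1$, and it is always at most $\mathbb E\rho^{Q|\mathcal A|}$.

A contributing set of size $m$ therefore meets at most $\lfloor m/2\rfloor$ prompts. Choose a list of that many prompts, allowing repeats, and then choose $m$ of their positions. This bounds the number of such sets by $M^{m/2}(eN/2)^m\le(2MN^2)^{m/2}$. By (D.2), the sum is at most

$$\sum_{m\ge2}\Big(2MN^2\,(r^2QD/d)^Q\Big)^{m/2}.$$

The quantity in the outer parentheses is $O(d^{-c/2})$. This proves (i). ∎

### D.2 Statistical Queries

By (D.1) and $Q\ge2$, the inner product $\chi=\langle\Lambda_U-1,\Lambda_{U'}-1\rangle$ under the null law satisfies

$$|\chi|=\Big|\sum_{j=2}^N\binom Nj\mathbb E_{\tau,\tau'}\kappa^j\Big|\le N^2\rho^{2Q}e^{N\rho^2}.$$

Let $k$ be the largest even integer not exceeding $D$. Then $kN=o(d)$. Expanding the exponential and using (D.2) gives $\mathbb Ee^{2kN\rho^2}\le2$ for large $d$. By Cauchy–Schwarz and (D.2),

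$$\mathbb E\chi^k\le2\big(N^2(4r^2Qk/d)^Q\big)^k .$$

For a fixed query $\psi$, the difference between its expectation given $U$ and its null expectation is $\Delta_U=\langle\psi,\Lambda_U-1\rangle$. Since $|\psi|\le1$,

$$\mathbb E_U\Delta_U^k=\big\langle\psi^{\otimes k},\mathbb E_U(\Lambda_U-1)^{\otimes k}\big\rangle\le(\mathbb E\chi^k)^{1/2}.$$

Markov's inequality now gives, for large $d$,

$$\mathbb P\big(|\Delta_U|>M^{-1/2}\big)\le2\big(MN^2(4r^2Qk/d)^Q\big)^{k/2}\le e^{-2k}.$$

Let the oracle return the null expectation whenever that answer is valid, and the true expectation otherwise. Fix the algorithm's randomness and run it on null answers. The resulting queries and output do not depend on $U$. With probability at least $1-e^{D-2k}\to1$, all these answers are valid, so the actual run is the same. By (D.2), an output independent of $U$ satisfies $\|\widehat U^\top U\|\to0$ in probability. This proves (ii). ∎

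## Appendix E Proof for Prediction in Context

We prove Corollary 6.

**Part (i).** Fix $n$ and $\omega$. The matrix $\widehat U\widehat U^\top-UU^\top$ has rank at most $2r$, tends to zero in norm, and is independent of the test prompt. Replacing $\widehat U$ by $U$ therefore changes each score, and hence $\hat y$, by $o_{\mathbb P}(1)$. After this replacement the problem no longer involves $d$.

Put $z=U^\top q$. As $n\to\infty$, the law of large numbers gives

$$\hat y\to(\mathcal K_\omega f_\tau)(z):=\mathbb E_{z'\sim\mathcal N(0,I_r)}\,f_\tau\Big(\frac z{1+\omega^2}+\frac{\omega z'}{\sqrt{1+\omega^2}}\Big).$$

For standard Gaussian $z$, the argument of $f_\tau$ is an isotropic Gaussian with variance in $[3/4,1]$. So $\mathcal K_\omega$ has norm at most $(4/3)^{r/2}$ on Gaussian $L^1$. As $\omega\to0$, we have $\mathcal K_\omega f\to f$ in $L^1$ for bounded continuous $f$, and by density for every $f\in L^1$. Dominated convergence extends this to the average over $\tau$. Choose $\omega$ small and then $n$ large.

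**Part (ii).** Put $\mu=\frac Qr(2/\pi)^Q$. By Theorem 2(i), $\|G/s-\mu UU^\top\|\to0$ in probability, and hence $\|\Gamma_1-\mu UU^\top\|\to0$. The latter difference has rank at most $2r$, so for fixed $n$ we may replace $\Gamma_1$ by $\mu UU^\top$ as in part (i). As $n\to\infty$,

$$\hat y\to\mathbb E_{z'}f_\tau(\mu z+z')=\prod_{a=1}^Q\big(2\Phi(\mu\,u_a\cdot z)-1\big),$$

where $\Phi$ is the standard normal distribution function. Almost surely this limit is nonzero and has the sign of the query's label. Taking $n$ large completes the proof. ∎
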